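\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,tikz}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\numberwithin{figure}{section}
\numberwithin{table}{section}

\begin{document}
\title{Nested Events and Equilibrium Uniqueness in a Two-Server System with Private Uniform Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fackrell, Li, Taylor and Wang studied two servers who each decide whether to pay a cost $c\in[0,1]$ to be available for a task that benefits both. They showed that, when the servers' success probabilities are private, independent and uniform on $[0,1]$, there is exactly one Nash equilibrium, in which each server is active when its success probability is at least $\sqrt c$.

We give a simpler proof of their theorem, including its description of best responses. A server's gain at its threshold is the probability that it is inactive although it would have improved the service. The two servers' events are nested, and unequal thresholds would make one of them too large. Uniqueness follows without evaluating an expected payoff or solving simultaneous equations.
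\end{abstract}

\noindent\textbf{\textit{Key words---}} Bayesian game, Nash equilibrium, Threshold strategy, Participation cost

\section{Introduction}

When everybody benefits from a job but only those who stand by for it bear a cost, each worker hopes that a colleague will stand by instead. One might therefore expect two identical servers to be able to settle into unequal roles, one keen and the other reluctant. Guglielmi and Badia \cite{GB} modelled this situation for packet transmission. Fackrell, Li, Taylor and Wang \cite[Theorem 5.1]{FLTW} corrected their analysis and showed that unequal roles cannot occur in equilibrium if the success probabilities are private, independent and uniform on $[0,1]$. Here we prove the whole of that theorem from a single identity, which turns the question of uniqueness into an inclusion between two subsets of the unit square.

Section 2 sets out the model and compares our argument with earlier ones, and Section 3 fixes the terminology. The proof is in Section 4.1 and relies on no outside result. Section 4.2 gives a consequence for social welfare and two remarks, and Section 5 concludes.

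\section{The strategic server system and its earlier analyses}

Server $i\in\{1,2\}$ privately observes its {\it type} $p_i$, the probability that it can transmit successfully, and chooses to be {\it active} or {\it inactive}. Unless we say otherwise, $p_1$ and $p_2$ are independent and uniform on $[0,1]$. Being active costs $c\in[0,1]$. The best active server, if there is one, attempts the transmission, and a success is worth 1 to each server. Table \ref{tab} lists the resulting payoffs. Each server maximises its own expected payoff. This is Case II of \cite{FLTW}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & server 2 active & server 2 inactive\\ \hline
server 1 active & $(\max\{p_1,p_2\}-c,\ \max\{p_1,p_2\}-c)$ & $(p_1-c,\ p_1)$\\ \hline
server 1 inactive & $(p_2,\ p_2-c)$ & $(0,\ 0)$
\end{tabular}
\caption{Payoffs to servers 1 and 2, given the types.}\label{tab}
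\end{table}

We know of two earlier routes to the equilibrium.
\begin{itemize}
\item Fackrell et al.\ \cite{FLTW} integrate the payoff of each action, treating types below and above the other server's threshold separately. They solve the resulting inequalities and merge the solution sets, in two further cases, to find the best response. Uniqueness then comes from solving a pair of nonlinear equations.

\item The incentive to be active is the same as the incentive to enter a second-price auction with truthful bids and participation cost $c$, a model studied by Stegeman \cite{S} and by Tan and Yilankaya \cite{TY}. The latter prove that the cutoff equilibrium is unique when the independent values have a common concave distribution function $F$, which includes the uniform case. For two bidders with cutoffs $t_1<t_2$, this route evaluates the gains of the two marginal types, obtaining
\[
t_1F(t_2)=c,\qquad t_1F(t_1)+\int_{t_1}^{t_2}F(u)\,du\le c,
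\]
and then bounds the integral and uses concavity to reach a contradiction.
\end{itemize}
Our proof relates to these as follows.
\begin{itemize}
\item We borrow two ideas. Thresholds arise from monotonicity of the gain, as in \cite{GB,FLTW}. Unequal thresholds are excluded by comparing the marginal types, as in the auction literature \cite{TY}.

\item The new step is to read both marginal gains as probabilities of events in the same state space. One event contains the other. For uniform $F$ this yields the same inequality as the auction route, but there is no gain to evaluate, no integral to bound and no appeal to concavity. The step uses uniformity, and we do not reprove the theorem of \cite{TY} for other concave $F$.

\item The best response formula is no longer needed for uniqueness. We recover it from the areas of a rectangle and a triangle.
\end{itemize}

\section{Preliminaries}

We write $-i$ for the server other than $i$, and $z^+=\max\{z,0\}$. A {\it strategy} is a measurable function giving the probability of being active at each type. The servers randomise independently, and strategies that agree at almost every type are identified. A {\it best response} acts optimally at almost every type, and a {\it Nash equilibrium} is a pair of mutual best responses. For $t\in[0,1]$, the {\it threshold strategy} $\underline t$ is to be active exactly when $p_i\ge t$. In particular, $\underline 1$ amounts to never being active.

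Let $Y_i=p_i$ if server $i$ is active, and $Y_i=0$ otherwise. Table \ref{tab} says that each server receives $\max\{Y_1,Y_2\}$, less $c$ if it is active.

\section{Uncooperative servers with private types}

\subsection{The Nash equilibrium}

The following is Theorem 5.1 of \cite{FLTW}. Formula (\ref{br}) appears there without the minimum. It describes the same strategy, since a threshold above 1 also means never being active.

\begin{theorem}\label{main}
Let $c\in[0,1]$, and let $p_1$ and $p_2$ be independent.
\begin{itemize}
\item[(a)] For any distribution of $p_{-i}$ on $[0,1]$ and any strategy of server $-i$, the types at which it is optimal for server $i$ to be active form an interval $[t_i,1]$ or the empty set. Thus server $i$ has a best response of threshold type. This is its only best response if $c>0$ or $p_{-i}$ is uniform on $[0,1]$.
\item[(b)] If $p_{-i}$ is uniform on $[0,1]$, the best response to $\underline t$ has threshold
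\begin{equation}\label{br}
BR(t)=\begin{cases}
\min\{1,\sqrt{2c-t^2}\,\}, & t\le\sqrt c,\\[3pt]
c/t, & t>\sqrt c.
\end{cases}
\end{equation}
\item[(c)] If both types are uniform on $[0,1]$, then $(\underline{\sqrt c},\underline{\sqrt c})$ is the unique Nash equilibrium among all strategies, pure or mixed.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} By becoming active at type $x$, server $i$ pays $c$ and raises its reward by $(x-Y_{-i})^+$. This is the length of the possibly empty interval $(Y_{-i},x)$, and hence the chance that an independent uniform variable falls in it. We may take that variable to be $p_i$, whose distribution has no bearing on the decision at a given type. So the expected gain, to be weighed against $c$, is
\begin{equation}\label{gain}
G_i(x)=\EX[(x-Y_{-i})^+]=\PR(Y_{-i}<p_i<x),\qquad 0\le x\le1.
\end{equation}

(a) By the first expression, $G_i$ is continuous, nondecreasing and convex, with $G_i(0)=0$. Hence $\{x:G_i(x)\ge c\}$ is an interval $[t_i,1]$, or is empty, in which case we put $t_i=1$. Either way,
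\begin{equation}\label{margin}
G_i(t_i)\le c,\quad\text{with equality if } t_i<1.
\end{equation}
The best response is unique if at most one type has $G_i(x)=c$. For $c>0$ this follows from convexity and $G_i(0)=0$. For $c=0$ and uniform $p_{-i}$, it holds because $G_i(x)\ge\PR(p_{-i}<p_i<x)>0$ when $x>0$.

(b) Against $\underline t$, the event in (\ref{gain}) is, up to a null set, the disjoint union
\begin{equation}\label{shape}
\{p_i<x,\ p_{-i}<t\}\ \cup\ \{t\le p_{-i}<p_i<x\}
\end{equation}
of a rectangle and a triangle, the triangle being empty unless $x>t$. Its area is $xt$ for $x\le t$, and $xt+(x-t)^2/2=(x^2+t^2)/2$ for $x\ge t$. As $G_i(t)=t^2$, we equate the first expression to $c$ if $t>\sqrt c$, and the second otherwise. This gives (\ref{br}).

(c) Since $BR(\sqrt c)=\sqrt c$, the stated pair is an equilibrium. By (a), any equilibrium consists of threshold strategies satisfying (\ref{margin}), say with $t_1\le t_2$. Let
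\[
E_i=\{Y_{-i}<p_i<t_i\}
\]
be the event that server $i$ is inactive but would have improved the service, so that $\PR(E_i)=G_i(t_i)$. By (\ref{shape}), $E_1$ is the rectangle on which both servers are inactive. If $t_1<t_2$, then $E_2$ is the same rectangle together with a triangle of positive area (Figure \ref{fig}). Also $t_1<1$, so (\ref{margin}) gives the contradiction
\[
c=\PR(E_1)<\PR(E_2)\le c.
\]
Thus $t_1=t_2=t$, and $E_1$ is a square of area $t^2\le c$. Equality holds by (\ref{margin}) if $t<1$, and because $c\le1$ if $t=1$. Hence $t=\sqrt c$. \hfill$\Box$

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=5]
\filldraw[fill=black!10] (0,0) rectangle (0.4,0.78);
\filldraw[fill=black!40] (0.4,0.4)--(0.4,0.78)--(0.78,0.78)--cycle;
\draw (0,0) rectangle (1,1);
\draw[dotted] (0,0)--(1,1);
\draw[dashed] (0.78,0)--(0.78,0.78);
\draw[->] (1,0)--(1.1,0) node[right] {$p_1$};
\draw[->] (0,1)--(0,1.1) node[above] {$p_2$};
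\node[below left] at (0,0) {$0$};
\node[below] at (0.4,0) {$t_1$};
\node[below] at (0.78,0) {$t_2$};
\node[below] at (1,0) {$1$};
\node[left] at (0,0.78) {$t_2$};
\node[left] at (0,1) {$1$};
\node at (0.2,0.48) {$E_1$};
\end{tikzpicture}
\caption{When $t_1<t_2$, the event $E_1$ is the light rectangle and $E_2$ is the whole shaded region.}\label{fig}
\end{figure}

\subsection{Social welfare and regulation}

The {\it social welfare} is the sum of the two expected payoffs. Fackrell et al.\ \cite[Section 5.2]{FLTW} proposed that an active server should receive $c/2$ from the other server. Through a second round of integrals, they showed that this leads to the best pair of thresholds. That calculation can also be avoided. The principle that an efficient profile is an equilibrium when private and social gains agree is well known; see \cite{S} for the auction setting.

\begin{theorem}\label{reg}
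Let $c\in[0,1]$, and let the types be private, independent and uniform on $[0,1]$. Under the regulation above, the unique Nash equilibrium has both thresholds equal to $\sqrt{c/2}$. It maximises social welfare over all pairs of strategies in the sense of Section 3.
\end{theorem}

\noindent{\bf Proof:} With $N$ servers active, each now receives $\max\{Y_1,Y_2\}-cN/2$, which is half of the total payoff. The net gain from being active is $G_i(x)-c/2$, so Theorem \ref{main} applies with $c/2$ in place of $c$.

Social welfare is continuous in the two thresholds, so some pair of thresholds is best. That pair is best among all strategies, because replacing each strategy in turn by a threshold best response cannot lower the common payoff. It is therefore an equilibrium, and so it is the one just found. \hfill$\Box$

\bigskip
We add two remarks. First, the inclusion also works for $n\ge2$ servers with independent uniform types, recovering another case of \cite{TY}. Put $Y_{-i}=\max_{j\ne i}Y_j$. The argument for (a) again gives thresholds satisfying (\ref{margin}). If $t_1$ is the smallest, then up to null sets $E_1$ is the event that nobody is active, and it lies in every $E_j$. If $t_j>t_1$, then $E_j\setminus E_1$ contains the event that $t_1<p_1<p_j<t_j$ and $p_j$ is the largest type. This has positive probability, which gives the same contradiction. With a common threshold $t$ we have $\PR(E_i)=t^n$, so the unique equilibrium has $t=c^{1/n}$.

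Second, part (c) needs some assumption on the distribution. The remark closing Section 5 of \cite{FLTW} asserts uniqueness for any common distribution, but multiple equilibria are known to occur in the auction model \cite{TY}. For an example, let the types be independent and uniform on $[1/2,1]$, and let $c=1/3$. Suppose that server 1 is always active and server 2 never is. Server 1 gains $p_1\ge1/2>c$ by being active, while server 2 would gain at most $\EX[1-p_1]=1/4<c$. So this pair and its mirror image are both equilibria.

\section{Conclusion}

For independent uniform types, a server's gain at its threshold is the probability that it stays out when it would have helped. The reluctant server misses every such opportunity that the keen server misses, and others besides. Both face the same cost, so in equilibrium neither can be more reluctant than the other. The cost then equals the probability that nobody is active, which explains the threshold $\sqrt c$ found in \cite{FLTW}.

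\end{document}
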